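# Capacity-Free Sample Complexity and Matching Lower Bounds for Domain Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain alignment methods map a source and a target domain to a common space and learn one classifier there. Vural and Karaca recently bounded their sample complexity, assuming that the gap between the source and target losses is at most $R$ times the distance between the feature distributions. Their bounds grow with the capacity of the function classes, and hence quadratically with network depth and width. In this paper, we determine how far this dependence can be reduced under the same assumption. We first show that $O(R^3/\epsilon^3)$ unlabeled samples suffice for accuracy $\epsilon$ with any transformation class that is closed under input quantization, however large it is. For binary features on $V$ points, the minimax numbers of source labels and unlabeled target samples are $\Theta(\min\{V,\log(R/\epsilon)\}/\epsilon^2)$ and $\Theta(\min\{V,R/\epsilon\}R^2/\epsilon^2)$. We then extend the analysis to ReLU networks with bounded weights, aligned by maximum mean discrepancy (MMD) or adversarially. For two classes and large networks, $O(\log(R/\epsilon)/\epsilon^2)$ labels and $O(R^3/\epsilon^3)$ unlabeled samples suffice to compete with aligned networks of a third of the depth, and no algorithm improves either rate in general. We also show that alignment itself, with no assumption on the labels, has minimax rate $N^{-1/3}$.

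## 1 Introduction

Domain adaptation uses the labels of a source domain to classify samples from a target domain where labels are scarce. A common approach is to learn transformations that make the feature distributions of the two domains similar, as measured by MMD [2] or by a discriminator [3], [4], together with a shared classifier.

Vural and Karaca [1] have analyzed this approach under a relatedness assumption: for all transformations and classifiers, the source and target losses differ by at most $R$ times the distribution distance. For networks of width $d$ and depth $L$, their analysis gives an overall generalization gap of $\epsilon$ with $\tilde O(d^2L^2/\epsilon^2)$ source labels and $\tilde O(R^2d^2L^2/\epsilon^2)$ samples from each domain. They give no lower bounds. The covering number estimates behind these rates are tight for ReLU networks [5], which suggests that little can be gained without constraining the weights further.

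In this work, we show that the dependence on network size can nevertheless be removed. The relatedness assumption makes the loss nearly a function of the feature distribution. A learner therefore needs only one transformation for each attainable feature distribution. The question becomes how many samples it takes to produce all these distributions, and we answer it up to constants. Our contributions are organized as follows:

- In Section 2.2, we consider arbitrary bounded losses and kernels. Theorem 1 gives a learner whose sample complexity involves no covering number. It groups input cells by their observed frequencies and assigns features at random within each group.

- In Section 2.3, we prove lower bounds for all learners (Theorem 2). For binary features, capacity-based bounds are optimal until the capacity reaches $\log(R/\epsilon)$ for labeled data and $R/\epsilon$ for unlabeled data. Beyond these points the sample complexity stops growing. Corollary 1 gives the rate $N^{-1/3}$ for alignment alone.

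- In Section 3, we treat networks with bounded weights. Theorem 3 removes the factor $d^2L^2$ for multilayer MMD. Theorem 4 gives logarithmic label complexity for two-class MMD-based and adversarial networks. Theorem 5 provides matching lower bounds, with MMD examples that satisfy the hypotheses of [1, Theorem 3].

Section 4 discusses related work and the limitations of the results, and Section 5 concludes. The longer proofs are in the appendices.

## 2 General upper and lower bounds for domain alignment

### 2.1 Problem formulation

Let $\mathcal X^s,\mathcal X^t$ be compact metric spaces. Let $\mu_s,\mu_t$ be distributions of labeled samples, with $m$ possible labels and input marginals $P,Q$. The classes $\mathcal F^s,\mathcal F^t$ consist of Borel maps from the two domains to the unit ball of a separable Hilbert space. As in [1], any kernel feature map is absorbed into these transformations.

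For a hypothesis $h\in\mathcal H$ and a loss $\ell$ with values in $[0,1]$, let $\mathcal L^s(f^s,h)=\mathbb E_{\mu_s}\ell(h(f^s(x)),y)$, and define $\mathcal L^t$ likewise. We write $\bar f$ for the mean of $f$ in its domain, so that the MMD is

$$D(f^s,f^t)=\|\bar f^s-\bar f^t\|.$$

**Assumption 1.** *There are $R\ge1$ and $\lambda\ge0$ such that, for all $f^s\in\mathcal F^s$, $f^t\in\mathcal F^t$ and $h\in\mathcal H$,*

$$|\mathcal L^s(f^s,h)-\mathcal L^t(f^t,h)|\le R\,D(f^s,f^t)+\lambda. \tag{1}$$

The case $\lambda=0$ is [1, Assumption 1]. A learner knows the classes, the loss and $R$, and may be randomized. It receives $M_s,M_t$ labeled samples and $N_s,N_t$ further unlabeled samples, all independent. We compare its expected target loss with the benchmark

$$\mathcal B=\inf_{f^s,f^t,h}\big\{\mathcal L^t(f^t,h)+2R\,D(f^s,f^t)\big\}. \tag{2}$$

This corresponds to the guarantee of [1]. At the sample sizes required there, minimizing the empirical version of $\mathcal L^s+RD$ gives target loss at most $\inf\{\mathcal L^s+RD\}+\epsilon$. For $\lambda=0$ we have

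$$\inf\{\mathcal L^s+RD\}\le\mathcal B\le\inf\{\mathcal L^s+3RD\},$$

so the two guarantees differ only in the constant multiplying $RD$. Throughout, $C$ and $c$ denote positive constants that may change from line to line.

### 2.2 Upper bounds for classes closed under quantization

We replace the compactness conditions of [1] by a condition saying that the classes are rich enough.

**Definition 1.** *Let $T$ be a real Borel function on a domain. Given a partition of $\mathbb R$ into at most $K$ intervals, single points allowed, we call their preimages under $T$ cells. A $K$-quantizer is a map from the domain to itself that is constant on each cell of such a partition.*

**Assumption 2.** *In each domain, the learner knows a function $T$ with the following properties. Two independent inputs satisfy $\Pr\{x\ne x',\,T(x)=T(x')\}\le\chi$. If $f$ is in the transformation class and $q$ is a $K$-quantizer, then $f\circ q$ is in the class.*

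Every compact metric space has an injective Borel map into $\mathbb R$. Hence the class of all Borel maps into a given feature set satisfies Assumption 2 with $\chi=0$, for every $K$.

Fix an integer $n\ge1$ and let $K=2n^2+1$. We process $3n^3$ unlabeled samples of a domain using three disjoint batches.

1. The $T$-values of $n^2$ samples, and the open gaps that they leave in $\mathbb R$, define at most $K$ cells $C_i$.
2. Let $c_i$ count how many of the next $n^3$ samples fall in $C_i$. A cell with $c_i>n^2$ is *heavy* and forms a group by itself. The other cells are *light* and are grouped by the value of $\lfloor\sqrt{c_i}\rfloor$. There are at most $2n$ groups.
3. Let $\hat P(G)$ be the fraction of another $n^3$ samples that fall in the cells of group $G$. Set $\hat w_i=\hat P(G)/|G|$ for $i\in G$.

A *template* is a list $\tau=(a_i)$ with one entry per cell, of the form $a_i=f(z_i)$ for some $f$ in the class and some inputs $z_i$. Let $\pi$ be a uniformly random permutation of the cell indices that preserves every group. The map $f_{\tau,\pi}$ that equals $a_{\pi(i)}$ on $C_i$ belongs to the class by Assumption 2. We estimate its mean by $\hat\tau=\sum_i\hat w_ia_i$.

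**Lemma 1.** *Let Assumption 2 hold. There is a random variable $\eta$, depending on the samples, with $\mathbb E\eta\le 11/n+\sqrt{2\chi}$ and the following properties.*

*(i) Every template satisfies $\mathbb E_\pi\|\bar f_{\tau,\pi}-\hat\tau\|\le\eta$.*

*(ii) For every $f$ in the class, some template satisfies $\|\hat\tau-\bar f\|\le\eta$.*

Lemma 1 is proved in Appendix A. Estimating all $K$ cell masses to total error $1/n$ could take order $n^4$ samples. The permutation makes the errors within a group cancel, so that only the $2n$ group masses are needed to this accuracy.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $K=2n^2+1$. There is a learner with $N_s=N_t=3n^3$ and $M_t=0$ that returns $\hat f^t\in\mathcal F^t$ and $\hat h\in\mathcal H$ with*

$$\mathbb E\,\mathcal L^t(\hat f^t,\hat h)\le\mathcal B+2\lambda+\frac{70R}{n}+9R\sqrt\chi+3\sqrt{\frac{\Gamma}{M_s}},\qquad \Gamma=mn .$$

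*If the features lie in a $k$-dimensional subspace and $\mathcal H$ is finite, one may take $\Gamma=k\log(3n)+\log|\mathcal H|$ instead. The learner need not know $\lambda$ or $\chi$.*

The proof is given in Appendix B. For $\lambda=\chi=0$, accuracy $\epsilon$ is reached with $O(R^3/\epsilon^3)$ unlabeled samples and $O(mR/\epsilon^3)$ labels, even when all covering numbers are infinite. For scalar features and a fixed classifier, $O(\log(R/\epsilon)/\epsilon^2)$ labels suffice.

### 2.3 Minimax lower bounds

We now take labels in $\{0,1\}$. For a function $g$ with values in $[0,1]$, let $\mathrm{err}_s(g)=\mathbb E_{\mu_s}|g(x)-y|$, and define $\mathrm{err}_t$ likewise. We identify sets with their indicators. For indicator features, the identity hypothesis and $\lambda=0$, condition (1) reads

$$|\mathrm{err}_s(A)-\mathrm{err}_t(B)|\le R\,|P(A)-Q(B)|. \tag{3}$$

A hard example must satisfy (3) for *all* pairs of sets. We achieve this through the arithmetic of the point masses.

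**Lemma 2.** *Let $0<\theta\le1/4$, $R\ge1$, and let $k\ge1$ be an integer. There are families of pairs $(\mu_s,\mu_t)$*

*(a) on $k$ points, with fixed marginals $P,Q$, if $4^k\le R/\theta$;*

*(b) on $2k$ points, with fixed $\mu_s$, if $4k\le R/\theta$,*

*with the following properties. Every pair satisfies (3) for all $A,B$. Its two Bayes classifiers $A^*,B^*$ have error $(1-\theta)/2$, and $P(A^*)=Q(B^*)$. Moreover, suppose that*

$$M_s+M_t\le\frac{k}{1024\,\theta^2}\ \text{ in case (a)},\qquad M_t+\frac{N_t}{R^2}\le\frac{k}{1024\,\theta^2}\ \text{ in case (b)}.$$

*Then every learner returning a function $\hat g$ with values in $[0,1]$ has $\mathbb E\,\mathrm{err}_t(\hat g)\ge1/2-\theta/16$ for some pair in the family.*

Lemma 2 is proved in Appendix C. It yields the main lower bound of this section.

**Theorem 2.** *Let both domains have $V\ge2$ points, and let $\mathcal F^s,\mathcal F^t$ consist of all indicators. Let $R\ge1$ and $0<\epsilon\le1/32$. If a learner has $\mathbb E\,\mathrm{err}_t(\hat g)\le\mathcal B+\epsilon$ for every pair satisfying (3), then*

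$$M_s+M_t\ge c\,\frac{\min\{V,\log(R/\epsilon)\}}{\epsilon^2},\qquad N_t+R^2M_t\ge c\,\frac{R^2\min\{V,R/\epsilon\}}{\epsilon^2}.$$

*The first bound holds even if $P,Q$ are known, and the second even if $\mu_s$ is known. Both are attained simultaneously, up to constants, with $M_t=0$ and $N_s=N_t$.*

*Proof.* Apply Lemma 2 with $\theta=8\epsilon$ and the largest admissible $k$ that fits in $V$ points. Since $P(A^*)=Q(B^*)$, we have $\mathcal B=(1-\theta)/2$. Below the sample sizes of the lemma, the excess error is at least $7\theta/16>\epsilon$.

For attainability, Theorem 1 covers $V\ge R/\epsilon$. For smaller $V$, let each point be its own cell and group, weighted by its empirical mass from $N$ samples. Properties (i) and (ii) of Lemma 1 then hold with $\mathbb E\eta\le\sqrt{V/N}$. The argument of Appendix B applies, with $n$ of order $R/\epsilon$ and at most $\min\{2^V,3n\}$ source templates. ∎

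**Remark 1.** Assumption 2 cannot be dropped. On $V=2k$ points, keep only the sets of size $k$. Family (b) then satisfies (3) for every $k$, as shown in Appendix C. Without target labels, $N_t\ge cVR^2/\epsilon^2$ is therefore necessary for all even $V$. Thus the unlabeled sample bound of [1, Theorem 2], which is linear in the logarithm of the covering number, is optimal for general classes.

The cubic rate is a property of alignment itself. The next statement does not involve labels or Assumption 1.

**Corollary 1.** *Let $\mathcal F^t$ satisfy Assumption 2 with $\chi=0$ for every $K$, and let $\bar f^s$ be given. From $N\ge3$ unlabeled target samples, one can find $\hat f^t\in\mathcal F^t$ with*

$$\mathbb E\,D(f^s,\hat f^t)\le\inf_{f^t}D(f^s,f^t)+CN^{-1/3}.$$

*Conversely, for each $N$ there are such a class and such a vector $\bar f^s$ for which every learner has $\mathbb E D(f^s,\hat f^t)\ge N^{-1/3}/50$ on some $Q$ for which the infimum is zero.*

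*Proof.* Take $n=\lfloor(N/3)^{1/3}\rfloor$. Minimize $\|\hat\tau-\bar f^s\|$ to within $1/n$ and return $f_{\tau,\pi}$. By Lemma 1, the expected excess is at most $2\mathbb E\eta+1/n$.

For the converse, use family (b) with $R=1$, $k=\lceil4N^{1/3}\rceil$, $\theta=1/(4k)$ and $f^s=A^*$. Then $N\le k/(1024\theta^2)$. By (3), the distance is at least the excess error, whose expectation is at least $7/(64k)\ge N^{-1/3}/50$ for some pair. ∎

## 3 Sample complexity of deep alignment networks

Networks with bounded weights are continuous, so they do not satisfy Assumption 2. In addition, the distance used in [1] involves every hidden layer. We handle both points by implementing approximate quantizers with very small activations, which the distance barely detects.

### 3.1 MMD-based networks with general losses

Let both domains be the unit ball of $\mathbb R^{d_0}$. Each domain has its own hidden layers

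$$\boldsymbol\xi^l=(\mathbf W^l\boldsymbol\xi^{l-1}+\mathbf b^l)_+,\qquad l=1,\dots,L-1,\qquad\boldsymbol\xi^0=x,$$

and the output layer $h$ is shared. All parameters have magnitude at most $A_\Theta$, where $A_\Theta\ge1$. The hidden layers have width $d$. The last one may be narrower, and its activation may be clipped at $2$.

Let $D^l$ be the MMD at layer $l$ for a characteristic kernel $k^l$ that is $L_K$-Lipschitz in each argument. Set

$$D^2=\sum_{l=1}^{L-1}(D^l)^2, \tag{4}$$

and choose $\sigma\ge1$ with $\sum_l\sup_{\boldsymbol\xi}k^l(\boldsymbol\xi,\boldsymbol\xi)\le\sigma^2$. In this section $0<\epsilon\le1/32$, and constants may depend on $A_\Theta$ and $L_K$.

**Assumption 3.** *Inequality (1) holds with $\lambda=0$ for all source networks, target networks and output layers of this architecture.*

This is the relatedness assumption of [1, Theorem 3]. We also need a scale at which distinct inputs can be told apart.

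**Assumption 4.** *For the integer $n$ in use, the learner knows $r\in(0,1]$ such that two independent inputs from the same domain satisfy $\Pr\{0<\|x-x'\|<r\}\le n^{-2}$.*

Every pair of distributions has such an $r$. For inputs stored on a grid, the mesh size works for all $n$. The value of $r$ affects only the required depth, and only logarithmically.

**Theorem 3.** *Let $n=\lceil210\sigma R/\epsilon\rceil$ and $L_0=2+\lceil\log_2(18d_0n^4/r)\rceil$. Let Assumptions 3 and 4 hold, with $d\ge Cd_0n^4$ and $L\ge L_0+2$. Let $\mathcal B$ be the benchmark (2) for the same architecture with depth $L-L_0$ and kernels $k^{L_0+1},\dots,k^{L-1}$. Then a learner with*

$$M_s=O\Big(\frac{m\sigma R}{\epsilon^3}\Big),\qquad N_s=N_t=O\Big(\frac{\sigma^3R^3}{\epsilon^3}\Big),\qquad M_t=0$$

*returns a network of depth $L$ whose expected target loss is at most $\mathcal B+\epsilon$.*

The proof is given in Appendix D. The quantity $\sigma$ plays the role of the variance constants that [1] treats as fixed. If every layer carries a kernel of unit size, then $\sigma=\sqrt{L-1}$. The factor $d^2L^2$ is then replaced by $L^{1/2}$ for labeled data and $L^{3/2}$ for unlabeled data.

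### 3.2 Two-class MMD-based and adversarial networks

For two classes, we can remove $\sigma$ and make the label complexity logarithmic in $R$. Let the output be a logistic unit $g=\mathrm{sig}(v)$, where $v$ is affine in the last hidden layer. Let the loss be $\psi(|g-y|)$ for a strictly increasing $\psi:[0,1]\to[0,1]$. This covers the absolute and squared losses and, after normalization, the regularized cross-entropy of [1]. Constants may now also depend on $\psi$.

The distance is either (4) or

$$D=\sup_{\Delta\in\mathcal D}\big|\mathbb E\Delta(\boldsymbol\xi^{s(L-1)})-\mathbb E\Delta(\boldsymbol\xi^{t(L-1)})\big|, \tag{5}$$

where $\mathcal D$ is any class of discriminators with values in $[0,1]$. Assumption 3 for (5) follows from the single-discriminator condition [1, Assumption 12].

We measure the alignment of a competing pair by the Wasserstein distance between its output distributions,

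$$W(g^s,g^t)=\int_0^1|P(g^s>\gamma)-Q(g^t>\gamma)|\,d\gamma .$$

It vanishes whenever the pair shares its output layer and has zero MMD.

**Theorem 4.** *Let $n=\lceil CR/\epsilon\rceil$. Let Assumptions 3 and 4 hold, for (4) or (5), with $d\ge\max\{d_0,Cn^2\}$ and $L\ge C\log(d_0n/r)$. Then a learner with*

$$M_s=O\Big(\frac{\log(R/\epsilon)}{\epsilon^2}\Big),\qquad N_s=N_t=O\Big(\frac{R^3}{\epsilon^3}\Big),\qquad M_t=0$$

*returns a classifier $\hat g$ with*

$$\mathbb E\,\mathrm{err}_t(\hat g)\le\inf_{g^s,g^t}\big\{\mathrm{err}_t(g^t)+CR\,W(g^s,g^t)\big\}+\epsilon. \tag{6}$$

*The infimum is over ReLU networks with logistic output, width at most $d$, depth $\lfloor L/3\rfloor$ and parameters bounded by $A_\Theta$.*

Theorem 4 is proved in Appendix E. Its sample sizes do not depend on the width, the depth, the input dimension or the size of the discriminator.

### 3.3 Lower bounds for networks

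The examples of Lemma 2 remain admissible when the features are produced by arbitrary networks.

**Theorem 5.** *Consider two classes and the absolute loss, in either of the following settings.*

*(i) The distance is (4), and the last hidden layer is one clipped unit with the kernel $e^{-|\xi-\xi'|}$.*

*(ii) The distance is (5), with all Borel discriminators.*

*Let $R\ge A_\Theta$, $d\ge R/\epsilon$ and $d_0\ge1$. Take the benchmark in (2) or (6), over networks of depth at least $C\log(R/\epsilon)$. Suppose that a learner comes within $\epsilon$ of it in expectation, for every pair that satisfies Assumption 3 and has $(\epsilon/R)$-separated supports. Then*

$$M_s+M_t\ge c\,\frac{\log(R/\epsilon)}{\epsilon^2},\qquad N_t+R^2M_t\ge c\,\frac{R^3}{\epsilon^3}.$$

The proof is given in Appendix F. The examples satisfy Assumption 4 with $r=\epsilon/R$. Hence the rates of $M_s$ and $N_t$ in Theorem 4 are optimal, and so is the rate of $N_t$ in Theorem 3 for bounded $\sigma$.

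The choice of a nonsmooth kernel in (i) matters, because the Gaussian kernel leaves nothing to learn.

**Lemma 3.** *Consider two classes, the absolute loss and Gaussian kernels in (4). If Assumption 3 holds for some finite $R$, then the label is independent of the input in both domains.*

Lemma 3 is proved in Appendix G.

## 4 Discussion of the results and earlier literature

### 4.1 Sample complexity of domain adaptation

The bounds of [1], like the classical ones of [6], rest on uniform convergence. Ni and Huo [7] give uniform bounds for MMD in terms of Gaussian complexities. Jiao et al. [8] separate the labeled and unlabeled costs of adversarial alignment, with an unlabeled rate that depends on the capacities of the encoder and the discriminator. Our upper bounds do not contradict the tight entropy and VC bounds for ReLU networks [5], [9], because our learner does not estimate the loss of every network.

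Lower bounds for domain adaptation are known under other assumptions, including covariate shift [10], transfer exponents [11] and causal models [12], [13]. We know of none under the assumption of [1]. Estimating one kernel mean has minimax rate $N^{-1/2}$ [14]. Corollary 1 shows that producing a prescribed kernel mean with an unrestricted map is strictly harder, although it does not depend on the dimension.

Several studies show that aligned features need not transfer labels, especially with rich encoders [15], [16], [17]. Our results quantify the strength of assuming that they always do. In family (b), the best label of a point can be read from its frequency, as in the decipherment view of unsupervised learning [18].

### 4.2 Origins of the techniques

Selecting from a cover built with unlabeled data goes back to [19], [20]. Here the cover is one of feature means rather than functions. Pooling symbols by their counts is classical in distribution estimation, where square-root binning and the exponent $1/3$ also occur [21], [22]. Lemma 1 combines this with random permutations and Maurey's sampling argument [23]. Lemma 2 uses Assouad's method [24]. Trading weight magnitude for depth is a standard device for ReLU networks; see [5].

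**Remark 2.** The results have the following limits.

- They concern separate source and target transformations, as in the theory of [1]. Requiring (1) only for tied weights is a weaker assumption, which we do not treat.
- Our guarantees hold in expectation, and we do not claim that the learner is computationally efficient.
- The network benchmarks give up $L_0$ layers in Theorem 3 and two thirds of the depth in Theorem 4.
- We do not determine the optimal $N_s$ separately, nor the optimal number of labels in the generality of Theorem 3.

## 5 Conclusion

We have shown that, under the relatedness assumption of [1], the sample complexity of domain alignment stops growing once the transformation classes are sufficiently rich. In the two-class setting it settles at order $\log(R/\epsilon)/\epsilon^2$ source labels and $R^3/\epsilon^3$ unlabeled target samples, and both orders are optimal. For large networks, the cost of adaptation is therefore governed by the relatedness constant rather than by depth and width.

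## Appendix A. Proof of Lemma 1

Write $P$ for the marginal of the domain. Let $p_i=P(C_i)$, $\hat p_i=c_i/n^3$, and $w_i=P(G)/|G|$ for $i\in G$. Let $\iota$ be the probability that two fresh inputs are distinct and lie in the same cell. Define

$$S=\sum_iw_i|w_i-p_i|,\qquad \eta=\|\hat w-w\|_1+\sqrt2\,\|p-w\|_2+\sqrt{4S+2\iota}.$$

Replacing $\hat\tau$ by $\sum_iw_ia_i$ costs at most $\|\hat w-w\|_1$, so we work with the latter.

*Property (i).* Put $e_i=p_i-w_i$. Since $w$ is constant on groups,

$$\bar f_{\tau,\pi}-\sum_iw_ia_i=\sum_G\sum_{i\in G}e_ia_{\pi(i)} .$$

The $e_i$ sum to zero in each group, so the inner sums are independent and have mean zero. They vanish for groups of size one. For any other group, take two distinct indices $j,j'\in G$. By exchangeability,

$$\mathbb E_\pi\Big\|\sum_{i\in G}e_ia_{\pi(i)}\Big\|^2=\Big(\mathbb E_\pi\|a_{\pi(j)}\|^2-\mathbb E_\pi\langle a_{\pi(j)},a_{\pi(j')}\rangle\Big)\sum_{i\in G}e_i^2\le2\sum_{i\in G}e_i^2 .$$

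Summing over the groups and applying Jensen's inequality gives (i).

*Property (ii).* Let $u_i=\min\{w_i,p_i\}$. Assign the measure $u_iP(\cdot\mid C_i)$ to index $i$. Distribute the rest of $P|_G$ among the indices of $G$ in proportion to $w_i-u_i$. This gives probability measures $\nu_i$, arbitrary when $w_i=0$, with

$$\sum_iw_i\nu_i=P,\qquad w_i\nu_i\ge u_iP(\cdot\mid C_i).$$

Draw $Z_i,Z_i'\sim\nu_i$ independently. Then $\sum_iw_if(Z_i)$ has mean $\bar f$, and its variance is

$$\frac12\sum_iw_i^2\,\mathbb E\|f(Z_i)-f(Z_i')\|^2\le2\sum_iw_i^2\Pr\{Z_i\ne Z_i'\}.$$

The lower bound on $w_i\nu_i$ gives

$$w_i^2\Pr\{Z_i\ne Z_i'\}\le(w_i^2-u_i^2)+(P\otimes P)\{x\ne x',\ x,x'\in C_i\}.$$

Since $w_i^2-u_i^2\le2w_i|w_i-p_i|$, the variance is at most $4S+2\iota$. Some realization $(f(z_i))$ therefore satisfies (ii).

*The expectation of $\eta$.* Order the $T$-values of the first batch and of two fresh inputs, breaking ties at random. If the fresh inputs lie in the same gap, their ranks are adjacent. Adjacency has probability $2/(n^2+2)$. The single-point intervals contribute at most $\chi$ to $\iota$. Hence $\mathbb E\iota\le\chi+2/n^2$.

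Let $\tilde p_i=\hat p_i$ for heavy cells and $\tilde p_i=\lfloor\sqrt{c_i}\rfloor^2/n^3$ for light cells. Then $0\le\hat p_i-\tilde p_i\le2\sqrt{c_i}/n^3$, so $\|\hat p-\tilde p\|_2\le2n^{-3/2}$. The vector $\tilde p$ is constant on groups, and $w$ is the orthogonal projection of $p$ onto such vectors. As $\mathbb E\|p-\hat p\|_2^2\le n^{-3}$, we obtain

$$(\mathbb E\|p-w\|_2^2)^{1/2}\le3n^{-3/2}.$$

Only light cells contribute to $S$. On these cells $\hat p_i\le1/n$, so

$$\|w_{\rm light}\|_2\le\|p_{\rm light}\|_2\le n^{-1/2}+\|p-\hat p\|_2 .$$

The Cauchy–Schwarz inequality now gives $\mathbb ES\le2n^{-1/2}\cdot3n^{-3/2}=6/n^2$.

Finally, the third batch is independent of the groups, so $\mathbb E\|\hat w-w\|_1\le\sqrt{2n/n^3}$. Altogether,

$$\mathbb E\eta\le\frac{4\sqrt2+\sqrt{28}}{n}+\sqrt{2\chi}\le\frac{11}{n}+\sqrt{2\chi}.\qquad∎$$

## Appendix B. Proof of Theorem 1

Apply Lemma 1 in both domains, obtaining $\eta_s,\eta_t$, and condition on the unlabeled samples. Let $G(x)$ be the group of the source cell containing $x$. For a source template $\tau=(a_i)$, define

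$$\hat{\mathcal L}(\tau,h)=\frac1{M_s}\sum_{j=1}^{M_s}\frac1{|G(x_j)|}\sum_{i\in G(x_j)}\ell(h(a_i),y_j).$$

Its expectation is $\bar{\mathcal L}(\tau,h)=\mathbb E_\pi\mathcal L^s(f_{\tau,\pi},h)$. The deviation $\zeta=\sup_{\tau,h}|\hat{\mathcal L}-\bar{\mathcal L}|$ is at most the $\ell_1$ error of the empirical distribution of $(G(x),y)$. Hence $\mathbb E\zeta\le\sqrt{2nm/M_s}$.

The learner minimizes

$$\Phi(\tau^s,\tau^t,h)=\hat{\mathcal L}(\tau^s,h)+R\|\hat\tau^s-\hat\tau^t\|$$

to within $R/n$. It then draws $\pi$ and returns $(f_{\tau^t,\pi},h)$. The minimization depends on the data only through finitely many counts, so the choice can be made measurably.

Apply (1) to the permuted source and target maps, and average over both permutations. By Lemma 1(i), every choice of templates satisfies

$$\mathbb E_\pi\mathcal L^t(f_{\tau^t,\pi},h)\le\Phi(\tau^s,\tau^t,h)+\zeta+R(\eta_s+\eta_t)+\lambda. \tag{7}$$

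Now fix any $(f^s,f^t,h)$ and write $D=D(f^s,f^t)$. Choose $\tau^s,\tau^t$ by Lemma 1(ii), so that $\|\hat\tau^s-\hat\tau^t\|\le D+\eta_s+\eta_t$. Applying (1) to $f_{\tau^s,\pi}$ and the original map $f^t$ gives

$$\bar{\mathcal L}(\tau^s,h)\le\mathcal L^t(f^t,h)+R(D+2\eta_s)+\lambda .$$

Therefore

$$\inf\Phi\le\mathcal B+\zeta+R(3\eta_s+\eta_t)+\lambda. \tag{8}$$

By (7) and (8), the expected loss of the learner is at most

$$\mathcal B+2\lambda+2\mathbb E\zeta+R\,\mathbb E(4\eta_s+2\eta_t)+R/n .$$

This proves the first claim.

For the second claim, restrict the source templates before seeing the labels. Keep a maximal family whose vectors $\hat\tau$ are more than $1/n$ apart. By a volume comparison it has at most $(3n)^k$ members. The restriction adds at most $2R/n$ to (8). Hoeffding's maximal inequality over the remaining pairs $(\tau,h)$ gives

$$\mathbb E\zeta\le\sqrt{\frac{\log(2(3n)^k|\mathcal H|)}{2M_s}}\le\sqrt{\frac\Gamma{M_s}}.\qquad∎$$

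## Appendix C. Proof of Lemma 2

For a distribution $\mu$, let $\kappa(x)=\mu(x,1)-\mu(x,0)$. Then

$$\mathrm{err}(g)=\tfrac12-\sum_x\kappa(x)\big(g(x)-\tfrac12\big). \tag{9}$$

Both families are indexed by $\omega\in\{\pm1\}^k$ and have $\sum_x|\kappa(x)|=\theta$. Their Bayes error is thus $(1-\theta)/2$.

*Family (a).* On $\{1,\dots,k\}$, let $\mu_s=\mu_t$ be given by

$$p_j=\frac{2^k+2^{j-1}}{Z},\qquad Z=(k+1)2^k-1\le4^k,\qquad\Pr\{y=1\mid j\}=\frac{1+\theta\omega_j}2 .$$

The integer $ZP(A)$ determines $A$ through its residue modulo $2^k$. For $A\ne B$, we therefore have $R|P(A)-Q(B)|\ge R/Z\ge\theta$, which implies (3). The case $A=B$ is trivial, and $A^*=B^*$.

Since $p_j\le2/k$, flipping $\omega_j$ changes the law of a labeled sample by $\chi^2$-divergence $4p_j\theta^2/(1-\theta^2)\le32\theta^2/k$. Unlabeled samples carry no information about $\omega$.

*Family (b).* On the points $(j,a)\in\{1,\dots,k\}\times\{\pm1\}$, let

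$$\mu_\omega\big((j,a),y\big)=\frac{1+a\omega_j\theta\,(R^{-1}+2y-1)}{4k}.$$

Take $\mu_s=\mu_{(1,\dots,1)}$ and $\mu_t=\mu_\omega$. Under $\mu_\omega$ we have $\kappa(j,a)=a\omega_j\theta/(2k)$. Hence every set $A$ has

$$\text{mass }\ \frac{|A|}{2k}+\frac{\kappa(A)}R,\qquad\text{error }\ \frac12-\kappa(A),\qquad|\kappa(A)|\le\frac\theta2 .$$

If $|A|=|B|$, then (3) holds with equality. Otherwise $R|P(A)-Q(B)|\ge R/(2k)-\theta\ge\theta$, and (3) holds again. This is the only use of the condition $4k\le R/\theta$, which justifies Remark 1. Both Bayes sets have $k$ points and mass $1/2+\theta/(2R)$.

Flipping $\omega_j$ changes four joint probabilities by at most $\theta/k$, and each of them is at least $1/(8k)$. It changes two marginal probabilities by $\theta/(Rk)$, and each of them is at least $1/(4k)$. The $\chi^2$-divergences of a labeled and an unlabeled target sample are thus at most $32\theta^2/k$ and $8\theta^2/(R^2k)$.

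*The error bound.* The Kullback–Leibler divergence is at most the $\chi^2$-divergence and adds over independent samples. In both cases, the laws of the data for neighboring $\omega$ therefore have divergence at most $1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

For uniform $\omega$, it follows that $|\mathbb E[\omega_j(\hat g(x)-1/2)]|\le1/16$ for all $j,x$. Each $\kappa(x)$ is a fixed multiple of one $\omega_j$. By (9), the error averaged over $\omega$ is at least $1/2-\theta/16$. ∎

## Appendix D. Proof of Theorem 3

The feature map $\phi^l$ of a Lipschitz kernel satisfies $\|\phi^l(\boldsymbol\xi)-\phi^l(0)\|^2\le2L_K\|\boldsymbol\xi\|$. Consequently,

$$(D^l)^2\le4L_K\big(\sup\|\boldsymbol\xi^{sl}\|+\sup\|\boldsymbol\xi^{tl}\|\big). \tag{10}$$

*A random coordinate.* Let $\rho=r/(d_0n^2)$ and $\Lambda=2n/\rho$. The learner draws $u$ uniformly from the unit sphere and $b$ uniformly from $[0,1)$. In both domains it uses

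$$T(x)=\lfloor\langle u,x\rangle/\rho+b\rfloor .$$

A coordinate of $u$ satisfies $\Pr\{|u_1|<\gamma\}\le d_0\gamma$. Thus two points at distance at least $r$ have the same $T$-value with probability at most $n^{-2}$. Let $\chi$ be the sum of the collision probabilities of the two domains. Assumption 4 gives $\mathbb E\chi\le4/n^2$, so $\mathbb E\sqrt\chi\le2/n$.

Let $U$ be the set of inputs where the fractional part of $\langle u,x\rangle/\rho+b$ exceeds $1-1/n$. Then $\mathbb EP(U)=\mathbb EQ(U)=1/n$.

Every $K$-quantizer has the form

$$q(x)=z_0+\sum_j(z_j-z_{j-1})\,\mathbf 1\{\langle u,x\rangle\ge\gamma_j\},$$

with fewer than $K$ increasing thresholds $\gamma_j\in\rho(\mathbb Z-b)\cap[-1,1]$. Replace each step by the ramp

$$\frac n\rho\Big[(\langle u,x\rangle-\gamma_j+\rho/n)_+-(\langle u,x\rangle-\gamma_j)_+\Big].$$

The resulting map $\tilde q$ equals $q$ outside $U$. It takes values in the unit ball, since the ramps rise on disjoint intervals. It uses at most $2K$ ReLU units, with biases at most $2$, values at most $3$ and output coefficients at most $\Lambda$ in magnitude.

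*A nearly invisible input stage.* Let $z(x)$ be either $x$ or $\tilde q(x)$. Put $J=\lfloor d/(2d_0)\rfloor\ge2$ and $\delta_l=J^{l-L_0-1}$. Let layer $l\le L_0$ hold $J$ copies of $\delta_l(z_+,z_-)$, where $z_\pm$ are the positive and negative parts. Each such layer is obtained from the previous one by summing the copies.

When $z=\tilde q$, layer 1 instead holds the ramp units multiplied by $\Lambda\delta_2$. Layer 2 then has weights of magnitude at most $1$. By the choice of $L_0$, the norm of layer 1 is at most

$$3\sqrt{2K}\,\Lambda\delta_2\le(18d_0n^4/r)\,J^{1-L_0}\le1/J .$$

In both cases all parameters are admissible, and the norms of the $L_0$ layers sum to at most $3/\sqrt J$. By (10), these layers contribute at most $24L_K/\sqrt J\le n^{-2}$ to $D^2$.

Since $\delta_{L_0}=1/J$, a network of depth $L-L_0$ can read $z$ from layer $L_0$ by repeating its first-layer weights, with signs, over the copies. Thus both that network and its composition with $\tilde q$ are realized at depth $L$.

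*Application of Theorem 1.* Let $\mathcal F^s,\mathcal F^t$ consist of the multilayer kernel features of the networks of depth $L-L_0$, divided by $\sigma$, together with their compositions with $K$-quantizers. These classes satisfy Assumption 2, because a composition of two $K$-quantizers is a $K$-quantizer. The last kernel is characteristic, so the output layer is a function of these features.

Outside $U$, each member agrees with its realization at depth $L$. Put $\beta=P(U)+Q(U)$. Passing to the realizations changes the loss gap by at most $\beta$. It increases the unnormalized distance by at most $2\sigma\beta+1/n$. Assumption 3 therefore gives Assumption 1 with constant $\sigma R$ and

$$\lambda=\beta+R(2\sigma\beta+1/n),\qquad\mathbb E\lambda\le7\sigma R/n .$$

The benchmark of these classes is at most $\mathcal B$. Apply Theorem 1 conditionally on $(u,b)$, and realize its output at depth $L$ at a further cost of $Q(U)$. The expected loss is at most

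$$\mathcal B+103\,\sigma R/n+3\sqrt{mn/M_s}.$$

This is at most $\mathcal B+\epsilon$ when $M_s\ge36mn/\epsilon^2$. ∎

## Appendix E. Proof of Theorem 4

Take $T,U,\Lambda$ from Appendix D and let $L'=\lfloor L/3\rfloor$. We may assume $d\ge4A_\Theta^2$. All activations and the logit $v$ of a network of depth $L'$ are bounded in magnitude by $H=(2A_\Theta d)^{L'}\le d^{3L'/2}$.

*Realizing level sets.* For $|\gamma|\le H$, let $\varphi=\min\{1,\Lambda(v-\gamma)_+\}$, and put $\delta=\Lambda d^{L'+2-L}$. We build a network of depth $L$ as follows.

- Its first $L'-1$ layers are those of $v$ multiplied by $\delta$. This is achieved by scaling the first-layer weights and all biases.
- Layer $L'$ holds $\delta(v-\gamma)_+$ and $\delta(v-\gamma-1/\Lambda)_+$. Their difference is $\delta\varphi/\Lambda$.
- For $L'<l\le L-2$, layer $l$ holds $d$ copies of $d^{\,l+1-L}\varphi$.
- The last hidden layer is $(\varphi,0,\dots,0)$.

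The norms of the first $L'$ layers sum to at most

$$3\delta HL'\sqrt d\le L\Lambda d^{\,3-L/6}\le\min\{1,(8L_Kn^2)^{-1}\},$$

where the last step uses $L\ge C\log(d_0n/r)$. Hence all parameters are admissible. By (10), these layers contribute at most $n^{-2}$ to $D^2$. The remaining layers equal $\varphi(x)\mathbf c_l$ for fixed vectors $\mathbf c_l$ with $\sum_l\|\mathbf c_l\|\le2$.

*Reduction to sets.* Take two such networks with functions $\varphi^s,\varphi^t$, and two sets $A,B$. Let $\beta=P(\varphi^s\ne\mathbf 1_A)+Q(\varphi^t\ne\mathbf 1_B)$. For $l>L'$, replacing $\varphi^s,\varphi^t$ by the indicators shows that

$$D^l\le\sqrt{2L_K\|\mathbf c_l\|}\,\big(|P(A)-Q(B)|+2\beta\big).$$

The distance (4) is therefore at most $1/n+2\sqrt{L_K}(|P(A)-Q(B)|+2\beta)$. The distance (5) is at most $|P(A)-Q(B)|+\beta$.

Use the output $\mathrm{sig}(\varphi-1/2)$, and write $\psi_\pm=\psi(\mathrm{sig}(\pm1/2))$. The source loss is within $P(\varphi^s\ne\mathbf 1_A)$ of $\psi_-+(\psi_+-\psi_-)\,\mathrm{err}_s(A)$, and similarly for the target. Since $\psi_+>\psi_-$, Assumption 3 gives

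$$|\mathrm{err}_s(A)-\mathrm{err}_t(B)|\le R_0\big(|P(A)-Q(B)|+\beta+1/n\big), \tag{11}$$

where $R_0\ge1$ is a constant multiple of $R$.

*Application of Theorem 1.* Let $A$ be a union of cells of a partition into at most $K$ intervals. The ramp version of $\mathbf 1_A$ equals $\Lambda v$, where $v$ has one hidden layer of at most $2K\le d$ units and parameters bounded by $1$. After padding with identity layers, it is one of the functions $\varphi$ above, with $\gamma=0$. It equals $\mathbf 1_A$ outside $U$.

Now fix competitors $g^s,g^t$ with logits $v^s,v^t$, and fix $\gamma\in\mathbb R$. Let $A_\gamma=\{v^s>\gamma\}$ and $B_\gamma=\{v^t>\gamma\}$. If $|\gamma|>H$, these sets are trivial and are unions of cells. Otherwise they differ from their functions $\varphi$ on total mass

$$\beta_\gamma=P(\gamma<v^s<\gamma+1/\Lambda)+Q(\gamma<v^t<\gamma+1/\Lambda).$$

Let the two transformation classes consist of all the above unions of cells, together with $A_\gamma$ and $B_\gamma$ respectively. They satisfy Assumption 2. By (11), they satisfy Assumption 1 for the identity hypothesis, with constant $R_0$ and

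$$\lambda=R_0\big(P(U)+Q(U)+\beta_\gamma+1/n\big).$$

Since $T$ is not constant, the templates are exactly all lists of zeros and ones. The learner of Theorem 1 therefore does not depend on $g^s,g^t$ or $\gamma$. Its second bound, with $k=1$, gives

$$\mathbb E\,\mathrm{err}_t(\hat g)\le\mathrm{err}_t(B_\gamma)+2R_0|P(A_\gamma)-Q(B_\gamma)|+2R_0\beta_\gamma+\frac{94R_0}n+3\sqrt{\frac{\log(3n)}{M_s}} .$$

Average over $\gamma$ with $\mathrm{sig}(\gamma)$ uniform on $(0,1)$. The first two terms become $\mathrm{err}_t(g^t)$ and $2R_0W(g^s,g^t)$. The density of $\gamma$ is at most $1/4$, so the average of $\beta_\gamma$ is at most $1/(2\Lambda)\le1/n$. The stated choices of $n$ and $M_s$ give (6). ∎

## Appendix F. Proof of Theorem 5

Use the families of Lemma 2 with $\theta=8\epsilon$, with $R'=R/A_\Theta$ in place of $R$, and with the largest admissible $k$. Each family lives on $V\le R/\epsilon$ points. Place these at $(i/V,0,\dots,0)$, for $i=1,\dots,V$.

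*Assumption 3 holds.* For any two network outputs, integrating (3) over their level sets gives

$$|\mathrm{err}_s(g^s)-\mathrm{err}_t(g^t)|\le R'\,W(g^s,g^t).$$

In setting (ii), the level sets of the shared output layer are discriminators, so $W\le D$.

In setting (i), the kernel has reproducing space $H^1(\mathbb R)$, with $\|F\|^2=\frac12\int(F^2+F'^2)$. Let $F$ be 1-Lipschitz on $[0,2]$ with $F(1)=0$. It extends to a function supported on $[-1,3]$ with $|F|,|F'|\le1$, whose norm is at most $2$. By Kantorovich duality, the Wasserstein distance between the last-layer feature distributions is at most $2D$. The output layer is $(A_\Theta/4)$-Lipschitz, so $W\le A_\Theta D/2$.

In both settings, the loss gap is at most $RD$.

*The benchmark is small.* Let the first layer hold the $V$ units $\delta(x_1-i/V)_+$, for $0\le i<V$. By linear interpolation with weights bounded by $1$, the second layer can hold $d$ copies of $\delta\mathbf 1_{A^*}/(2V)$ on the support. Each further layer can multiply this value by any factor up to $d$. The last hidden layer can thus hold $2\cdot\mathbf 1_{A^*}$ once the depth exceeds $C\log(V/\delta)$. Build the target network in the same way from $B^*$.

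Since $P(A^*)=Q(B^*)$, all layers after the first are exactly aligned. In particular, $W$ and the distance (5) vanish. For (4), inequality (10) gives $D^2\le8L_K\delta\sqrt V$. Taking $\delta$ polynomially small in $\epsilon/R$ ensures $2RD\le\epsilon/4$, at depth $O(\log(R/\epsilon))$.

With the output $\mathrm{sig}(\xi_1-1)$, formula (9) gives target error

$$\tfrac12-\big(\mathrm{sig}(1)-\tfrac12\big)\theta\le\tfrac12-1.8\epsilon .$$

Either benchmark is therefore at most $1/2-1.55\epsilon$. Below the sample sizes of Lemma 2, every learner has expected error at least $1/2-\epsilon/2$ on some pair, which exceeds the benchmark by more than $\epsilon$. Substituting the two values of $k$ completes the proof. ∎

## Appendix G. Proof of Lemma 3

Networks with zero hidden layers and output $\mathrm{sig}(1)$ have $D=0$. Their losses must agree, so the two domains have the same class proportions.

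Let $Z=(\langle u,x\rangle+b)_+$ with $\|u\|+|b|\le1$. Let every hidden source layer be $(\delta Z,0,\dots,0)$, and every hidden target layer be the constant $(\delta\,\mathbb E_PZ,0,\dots,0)$. The Gaussian feature map has a bounded second derivative, and the first-order terms of the two means agree. Hence $D=O(\delta^2)$ as $\delta\to0$. On the other hand, with the output $\mathrm{sig}(\xi_1)$,

$$\mathcal L^s-\mathcal L^t=\mathbb E_{\mu_s}\big[(1-2y)\big(\mathrm{sig}(\delta Z)-\mathrm{sig}(\delta\,\mathbb E_PZ)\big)\big]=-\frac\delta2\,\mathrm{Cov}_{\mu_s}(y,Z)+O(\delta^2).$$

Assumption 3 forces the covariance to vanish. The span of the functions $Z$ is dense in the continuous functions on the ball [25]. Therefore $y$ is independent of $x$ under $\mu_s$. Exchanging the domains gives the same for $\mu_t$. ∎
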